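# A SHORT PROOF OF THE CONVERGENCE OF ALICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alice is a variant of stochastic gradient descent whose learning rate is chosen by the bandit algorithm EXP3. Its convergence guarantee rests on a regret bound that must handle unbounded losses, side observations, a random step size, and incurred losses that differ from those used in the update. We give a short proof of this guarantee, with the original assumptions and constants. The idea is to compute the expected decrease of the weights exactly before bounding it. The result is an integral, and one comparison of integrands replaces the usual second-order expansion and variance calculation.

## 1 INTRODUCTION

Consider the problem $\min_{x\in\mathbb R^d}f(x)$ for a differentiable $f:\mathbb R^d\to\mathbb R_+$ that need not be convex. The objective is accessed through random functions $f_\xi\ge0$.

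**Assumption 1.** *For every $x$, $\mathbb E_\xi f_\xi(x)=f(x)$.*

**Assumption 2.** *For every $x$, $\mathbb E_\xi\nabla f_\xi(x)=\nabla f(x)$.*

From a fixed $x_0$, Stochastic Gradient Descent (SGD) draws a fresh sample $\xi_t$ at each round $t=0,\dots,T-1$ and sets
$$x_{t+1}=x_t-\gamma_tg_t,\qquad g_t=\nabla f_{\xi_t}(x_t).$$

The choice of $\gamma_t$ can itself be treated as an online learning problem (Zhuang et al., 2019; Jiang et al., 2025). Alice (Anonymous, 2027) does so with EXP3 (Auer et al., 2002), using side observations (Alon et al., 2013). We call that paper *the source*. Its main result is the convergence guarantee in its Corollary 1, which combines a reduction to regret (its Theorem 3) with a regret bound (its Lemma 1 and Theorem 4).

In this paper, we prove all of these statements from first principles. The simplification is in the regret bound, where the difficulty lies. The usual analyses (Bubeck & Cesa-Bianchi, 2012; Kocák et al., 2014) expand the exponential to second order and then compute moments of the loss estimates. We average first, and these steps collapse into the single display (6). The rest of the proof uses known ideas, which Appendix A credits.

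## 2 ASSUMPTIONS FOR STOCHASTIC GRADIENT DESCENT

Assumptions are numbered as in the source, and $\mathbb E$ averages over all randomness. Write
$$G=\mathbb E\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2,\qquad V=\mathbb E\sum_{t=0}^{T-1}\|g_t\|^2 .$$
The aim is to bound $G/T$.

**Assumption 3.** *The map $\nabla f$ is $L$-Lipschitz, with $L>0$.*

**Assumption 4.** *For every $x$, $\|\nabla f(x)\|^2\le M$.*

**Assumption 5.** *The trajectory satisfies $V\le\alpha G+\beta$.*

As is implicit in the source, the constants in the assumptions are non-negative and the expectations we write are finite.

## 3 ADVERSARIAL BANDIT

### 3.1 Setting

There are $K$ actions. Before the learner draws its action $\mathsf I_t$, an adversary who sees the past fixes two loss vectors $\mathsf f_t,\mathsf f'_t\in\mathbb R^K$ and sets of actions $\mathsf S_{j,t}\ni j$. The learner pays $\mathsf f'_t(\mathsf I_t)$ and also observes $\mathsf f_t(i)$ for $i\in\mathsf S_{\mathsf I_t,t}$.

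**Assumption 6.** *Coordinatewise, $0\le\mathsf f'_t\le\mathsf f_t$.*

The regret against action $j$ after $n$ rounds is
$$R'_n(j)=\mathbb E\sum_{t=0}^{n-1}\big(\mathsf f'_t(\mathsf I_t)-\mathsf f_t(j)\big).$$

### 3.2 EXP3 for unbounded losses with side observations

**Algorithm 1** (Algorithm 3 of the source). Start from $\mathsf L_0=0$ and a scale $\mathsf b_0$, which must be positive because the algorithm divides by it. For $t=0,\dots,T-1$:

1. Set $\lambda_t=\eta_t/\mathsf b_t$, and draw $\mathsf I_t$ from the distribution $\mathsf p_t(i)\propto e^{-\lambda_t\mathsf L_t(i)}$.
2. Set $\widehat{\mathsf f}_t(i)=\dfrac{\mathsf f_t(i)}{\mathsf q_t(i)}\mathbb 1[i\in\mathsf S_{\mathsf I_t,t}]$, where $\mathsf q_t(i)=\sum_{j:\,i\in\mathsf S_{j,t}}\mathsf p_t(j)$.
3. Set $\mathsf L_{t+1}=\mathsf L_t+\widehat{\mathsf f}_t$ and $\mathsf b_{t+1}=\max(\mathsf b_t,\mathsf f'_t(\mathsf I_t))$.

Each action reveals its own loss, so $\mathsf q_t(i)\ge\mathsf p_t(i)>0$. The two schedules of interest are
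$$\eta_t=\sqrt{\frac{2\ln K}{TK}}\qquad\text{and}\qquad\eta_t=\sqrt{\frac{\ln K}{(t+1)K}}.\tag{1}$$

## 4 CONVERGENCE VIA REGRET

Let $\xi'$ be a reference sample, drawn once before the run. The rate $\gamma_t$ may depend on $\xi',\xi_0,\dots,\xi_t$ and on internal randomness. For a fixed $\widetilde\gamma>0$, define the ghost points $\widetilde x_{t+1}=x_t-\widetilde\gamma g_t$ and the gap
$$\Delta(\widetilde\gamma)=\mathbb E\sum_{t=0}^{T-2}\big(f_{\xi'}(x_{t+1})-f_{\xi'}(\widetilde x_{t+1})\big).$$

**Assumption 7.** *For the comparison rate $\widetilde\gamma$,*
$$\mathbb E\sum_{t=0}^{T-2}\big(f(x_{t+1})-f(\widetilde x_{t+1})\big)\le\kappa\,\Delta(\widetilde\gamma)+\delta .$$

**Theorem 1** (Theorem 3 of the source). *Under Assumptions 1 to 3 and 7,*
$$G\le\frac{f(x_0)-\mathbb Ef(\widetilde x_T)+\kappa\,\Delta(\widetilde\gamma)+\delta}{\widetilde\gamma}+\frac{\widetilde\gamma L}{2}V .$$

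The proof is in Appendix B. The only term that remains to be controlled by the choice of learning rates is $\Delta(\widetilde\gamma)$.

## 5 THE ALICE ALGORITHM

The actions index a grid $\gamma(i)=\underline\gamma\,\rho^{i-1}$, with $\underline\gamma>0$, $\rho>1$ and $\overline\gamma=\gamma(K)$. Before $\mathsf I_t$ is drawn, each action $i$ receives a finite, possibly random, set of candidate rates $\Gamma_t(i)\ni\gamma(i)$. This covers all four variants in the source. Alice runs Algorithm 1 with $\mathsf b_0=f_{\xi'}(x_0)$ and
$$\mathsf f_t(i)=f_{\xi'}(x_t-\gamma(i)g_t),\qquad \mathsf f'_t(i)=\min_{\gamma\in\Gamma_t(i)}f_{\xi'}(x_t-\gamma g_t),\qquad \mathsf S_{j,t}=\{i:\gamma(i)\in\Gamma_t(j)\}.$$
It takes for $\gamma_t$ a minimizer in the definition of $\mathsf f'_t(\mathsf I_t)$. Thus Assumption 6 holds, $\mathsf f'_t(\mathsf I_t)=f_{\xi'}(x_{t+1})$, and
$$\Delta(\gamma(j))=R'_{T-1}(j)\quad\text{for every action }j.\tag{2}$$

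## 6 CONVERGENCE ANALYSES OF ALICE

### 6.1 Regret bound

The size of the losses enters through
$$\mathsf B_T=\max_{t<T}\mathbb E\left[\frac{\|\mathsf f'_t\|_\infty^2}{\mathsf b_t}\right]+\mathbb E[\mathsf b_{T-1}].$$

**Theorem 2** (Lemma 1 and Theorem 4 of the source). *Let Assumption 6 hold, let $j$ be an action, and let $0\le n\le T$. If $(\eta_t)$ is positive and non-increasing, then Algorithm 1 satisfies*
$$R'_n(j)\le\frac12\sum_{t=0}^{T-1}\eta_t\,\mathbb E\left[\frac{\|\mathsf f'_t\|_2^2}{\mathsf b_t}\right]+\frac{\mathbb E[\mathsf b_{T-1}]\ln K}{\eta_{T-1}}.\tag{3}$$
*With either schedule in (1), $R'_n(j)\le\mathsf B_T\sqrt{TK\ln K}$.*

The proof is in Appendix C. The source states (3) with the larger quantity $K\|\mathsf f'_t\|_\infty^2$ in place of $\|\mathsf f'_t\|_2^2$.

### 6.2 Convergence guarantees

We can now state the main result, which is proved in Appendix D.

**Corollary 1** (Corollary 1 of the source). *Run Alice with either schedule in (1), under Assumptions 1 to 3, 5 and 7. Put*
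$$D=f(x_0)+\kappa\,\mathsf B_T\sqrt{TK\ln K}+\delta .$$

***(i)*** *If $\frac1{L\alpha}\in[\underline\gamma,\overline\gamma]$, then*
$$\frac GT\le\frac{2L\alpha\rho D}{T}+\frac{\beta}{\alpha T}.$$

***(ii)*** *If Assumption 4 holds and $\sqrt{\frac{2\rho D}{L(T\alpha M+\beta)}}\in[\underline\gamma,\overline\gamma]$, then*
$$\frac GT\le\frac{\sqrt{2L\rho\,(T\alpha M+\beta)\,D}}{T}.$$

*Both statements remain true if $\mathsf B_T$ is replaced throughout by any larger number.*

The last sentence covers the source's version of $\mathsf B_T$. That version takes the maximum over $t$ before averaging over $\xi',\xi_0,\dots,\xi_{T-1}$, and so is at least as large as ours.

Call the candidate sets *safe* if each $\Gamma_t(i)$ contains either $0$ or a rate $\gamma$ with $f_{\xi'}(x_t-\gamma g_t)\le f_{\xi'}(x_0)$. The source's safe operator enforces this property.

**Proposition 1** (Proposition 1 of the source). *Under Assumption 1, safe candidate sets give $\mathsf B_T\le2f(x_0)$, for either version of $\mathsf B_T$.*

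With safe sets and fixed constants, the two bounds are therefore $\mathcal O(T^{-1/2})$ and $\mathcal O(T^{-1/4})$.

## 7 CONCLUSION

The guarantee for Alice follows from the descent inequality, one invariant of the weights, and one integral. The only inequalities needed about the exponential are its convexity and the tangent bound $e^x\ge1+x$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## REPRODUCIBILITY STATEMENT

Appendices B to D contain complete proofs. They invoke no lemma from the source and no existing regret bound.

## REFERENCES

Noga Alon, Nicolò Cesa-Bianchi, Claudio Gentile, and Yishay Mansour. From Bandits to Experts: A Tale of Domination and Independence. In *Advances in Neural Information Processing Systems*, 2013.

Anonymous. Alice: Adaptive Stochastic Gradient Descent Based on Adversarial Multi-Armed Bandits. Under review, *International Conference on Learning Representations*, 2027.

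Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, 2002.

Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret Analysis of Stochastic and Nonstochastic Multi-armed Bandit Problems. *Foundations and Trends in Machine Learning*, 2012.

Alexey Chernov and Fedor Zhdanov. Prediction with Expert Advice under Discounted Loss. *arXiv:1005.1918*, 2010.

Steven de Rooij, Tim van Erven, Peter D. Grünwald, and Wouter M. Koolen. Follow the Leader If You Can, Hedge If You Must. *Journal of Machine Learning Research*, 2014.

Saeed Ghadimi and Guanghui Lan. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. *SIAM Journal on Optimization*, 2013.

László Györfi and György Ottucsák. Sequential Prediction of Unbounded Stationary Time Series. *IEEE Transactions on Information Theory*, 2007.

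Ruichen Jiang, Ali Kavis, and Aryan Mokhtari. Online Learning-guided Learning Rate Adaptation via Gradient Alignment. *arXiv:2506.08419*, 2025.

Yuri Kalnishkan and Michael V. Vyugin. The Weak Aggregating Algorithm and Weak Mixability. In *Conference on Learning Theory*, 2005.

Tomáš Kocák, Gergely Neu, Michal Valko, and Rémi Munos. Efficient Learning by Implicit Exploration in Bandit Problems with Side Observations. In *Advances in Neural Information Processing Systems*, 2014.

Mengxiao Zhang, Yuheng Zhang, Haipeng Luo, and Paul Mineiro. Near-Optimal First-Order Regret for Bandits with Feedback Graphs. *arXiv:2610.40861*, 2026.

Zhenxun Zhuang, Ashok Cutkosky, and Francesco Orabona. Surrogate Losses for Online Learning of Stepsizes in Stochastic Non-Convex Optimization. In *International Conference on Machine Learning*, 2019.

## A RELATION TO EARLIER PROOFS

### A.1 What is borrowed

The statements, the ghost points and the safe operator come from the source. Appendix B applies the descent argument of Ghadimi & Lan (2013) to those points, and Appendix D is routine.

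The invariant in Appendix C is of the kind used by Chernov & Zhdanov (2010). The underlying treatment of decreasing step sizes appears in Kalnishkan & Vyugin (2005) and de Rooij et al. (2014). Our contribution is the treatment of the bandit feedback in (6), which we have not seen elsewhere.

### A.2 What is simpler

The source's appendices were not available to us. We therefore compare with the shortest argument we can assemble from the literature, namely that of Györfi & Ottucsák (2007), as applied to side observations by Kocák et al. (2014). The recent fixed-rate analysis of Zhang et al. (2026, Proposition A.4) follows the same pattern.

Quoting these bounds does not prove Theorem 2. Their second-order term contains the losses $\mathsf f_t$ used in the update, whereas Proposition 1 controls only $\mathsf f'_t$. For example, take $f_\xi(x)=x^2/2$ and $\gamma(i)>2$. Then $\mathsf f_0(i)=(\gamma(i)-1)^2f(x_0)$, while safe sets give $\mathsf f'_0(i)\le f(x_0)$.

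One must therefore reopen the standard proof. In addition to its potential argument and the unbiasedness of $\widehat{\mathsf f}_t$, it then needs the following steps:

1. Introduce a second importance-weighted estimator, for $\mathsf f'_t$, and substitute it into the potential increment.
2. Apply $e^{-x}\le1-x+x^2/2$ for $x\ge0$.
3. Compute the mean of the new estimator.
4. Compute its second moment, and bound it using the observation probabilities.

Display (6) replaces these four steps. The quadratic inequality is itself an integral of the tangent bound, so the saving comes from the order of operations. Once the expectation has been taken, $\mathsf f_t$ appears only as a limit of integration and $\mathsf q_t$ only in the integrand, and a single inequality removes both.

## B PROOF OF THEOREM 1

Integrating the Lipschitz gradient along the segment from $x_t$ to $\widetilde x_{t+1}$ gives
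$$\widetilde\gamma\langle\nabla f(x_t),g_t\rangle-\tfrac12L\widetilde\gamma^2\|g_t\|^2\le f(x_t)-f(\widetilde x_{t+1}).$$
Since $\xi_t$ is independent of $x_t$, Assumption 2 gives $\mathbb E\langle\nabla f(x_t),g_t\rangle=\mathbb E\|\nabla f(x_t)\|^2$. Take expectations, sum over $t<T$, and regroup the right-hand side:
$$\widetilde\gamma G-\tfrac12L\widetilde\gamma^2V\le f(x_0)-\mathbb Ef(\widetilde x_T)+\mathbb E\sum_{t=0}^{T-2}\big(f(x_{t+1})-f(\widetilde x_{t+1})\big).$$
Apply Assumption 7 and divide by $\widetilde\gamma$. ∎

## C PROOF OF THEOREM 2

The sequence $\lambda_t=\eta_t/\mathsf b_t$ is positive and non-increasing. Extend it by $\lambda_T=\lambda_{T-1}$, and define
$$\mathsf m_t=\sum_i\mathsf p_t(i)\,\frac{1-e^{-\lambda_t\widehat{\mathsf f}_t(i)}}{\lambda_t},\qquad W_t(\lambda)=\sum_i\exp\Big(\lambda\Big(\sum_{s<t}\mathsf m_s-\mathsf L_t(i)\Big)\Big).\tag{4}$$
Thus $\lambda_t\mathsf m_t$ is the fraction of the total weight removed by the loss estimates of round $t$.

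**Upper bound on $\sum_t\mathsf m_t$.** We show by induction that $W_t(\lambda_t)\le K$, starting from $W_0\equiv K$. The terms of $W_t(\lambda_t)$ are proportional to $\mathsf p_t(i)$, so
$$W_{t+1}(\lambda_t)=W_t(\lambda_t)\,e^{\lambda_t\mathsf m_t}(1-\lambda_t\mathsf m_t)\le W_t(\lambda_t)\le K.$$
The function $W_{t+1}$ is convex and equals $K$ at $0$. It is therefore at most $K$ at $\lambda_{t+1}\in[0,\lambda_t]$, which completes the induction. Keeping only the $j$-th term of $W_n(\lambda_n)$ gives
$$\sum_{t<n}\mathsf m_t\le\mathsf L_n(j)+\frac{\ln K}{\lambda_n}\le\mathsf L_n(j)+\frac{\ln K}{\lambda_{T-1}}.\tag{5}$$

**Lower bound on the mean of $\mathsf m_t$.** Let $\mathbb E_t$ condition on everything that precedes the draw of $\mathsf I_t$. This fixes $\lambda_t,\mathsf p_t,\mathsf q_t,\mathsf f_t$ and $\mathsf f'_t$. The estimate $\widehat{\mathsf f}_t(i)$ equals $\mathsf f_t(i)/\mathsf q_t(i)$ with probability $\mathsf q_t(i)$, and $0$ otherwise. Hence
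$$\mathbb E_t\mathsf m_t=\sum_i\int_0^{\mathsf f_t(i)}\mathsf p_t(i)\,e^{-\lambda_tz/\mathsf q_t(i)}\,dz\;\ge\;\sum_i\int_0^{\mathsf f'_t(i)}\big(\mathsf p_t(i)-\lambda_tz\big)\,dz=\mathbb E_t\mathsf f'_t(\mathsf I_t)-\frac{\lambda_t}2\|\mathsf f'_t\|_2^2.\tag{6}$$
For the inequality, first shorten the range of the positive integrand using Assumption 6, then use $e^{-x}\ge1-x$ and $\mathsf p_t(i)\le\mathsf q_t(i)$.

**Conclusion.** Take expectations in (5), and insert (6) and $\mathbb E\,\mathsf L_n(j)=\mathbb E\sum_{t<n}\mathsf f_t(j)$. This gives (3).

For the last claim, use $\|\mathsf f'_t\|_2^2\le K\|\mathsf f'_t\|_\infty^2$. Under either schedule in (1), both $\frac K2\sum_{t<T}\eta_t$ and $\frac{\ln K}{\eta_{T-1}}$ are at most $\sqrt{TK\ln K}$; the second schedule uses $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$. When $K=1$ the schedules vanish, and Assumption 6 gives $R'_n(1)\le0$ directly. ∎

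## D PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Proof of Corollary 1.** Let $u\in[\underline\gamma,\overline\gamma]$ be the number in the hypothesis of (i) or (ii). Let $\widetilde\gamma$ be the largest grid point not exceeding $u$, so that $u/\rho\le\widetilde\gamma\le u$.

By (2) and Theorem 2, $\Delta(\widetilde\gamma)\le\mathsf B_T\sqrt{TK\ln K}$. This is the only property of $\mathsf B_T$ we use, so any larger number also works. Theorem 1, $f\ge0$ and Assumption 5 now give
$$G\le\frac{\rho D}{u}+\frac{uL}{2}(\alpha G+\beta).\tag{7}$$

*(i)* With $u=1/(L\alpha)$, (7) reads $G\le L\alpha\rho D+\frac G2+\frac\beta{2\alpha}$. Hence $G\le2L\alpha\rho D+\beta/\alpha$.

*(ii)* Use $G\le TM$ on the right of (7). For the stated $u$, both terms then equal $\frac12\sqrt{2L\rho(T\alpha M+\beta)D}$.

Dividing by $T$ proves both claims. ∎

**Proof of Proposition 1.** Suppose $f_{\xi'}(x_t)\le\mathsf b_0$, as holds at $t=0$. Safety gives $\mathsf f'_t(i)\le\mathsf b_0$ for every $i$, and in particular $f_{\xi'}(x_{t+1})\le\mathsf b_0$. By induction, $\|\mathsf f'_t\|_\infty\le\mathsf b_t=\mathsf b_0$ for all $t$, on every trajectory. Either version of $\mathsf B_T$ is therefore at most $2\,\mathbb E\mathsf b_0=2f(x_0)$. ∎
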